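\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\soma}{\mathrm{SOMA}}
\newcommand{\ran}{\mathrm{RAN}}
\newcommand{\gibbs}{\mathrm{GIBBS}}

\title{Exact Convergence Rates of SOMA and Related Samplers\\ for Privatized Sums}
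\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation MCMC for privatized data must repeatedly impute $n$ confidential records from a noisy sum. The SOMA sampler of Xiong and Ju was designed to do this faster than Metropolis-within-Gibbs, but its convergence rate was bounded only for $n=2$. We determine the exact large-$n$ rate of both samplers, and of a general class of record-by-record samplers. The spectral gap is $(\gamma+o(1))/n$, where $\gamma$ is given by a variational formula that does not involve $n$. The result covers histograms, linear regression and compositional data, and needs no convexity of the model. For symmetric noise, SOMA has the same $\gamma$ as the exact Gibbs sampler, although it never samples a full conditional. For regular $p$-dimensional records and a large privacy budget $\epsilon$, the constant $\gamma$ has order $\epsilon^{-2}$ for SOMA and $\epsilon^{-p-2}$ for Metropolis-within-Gibbs. No reversible sampler that uses one model draw per step beats SOMA by more than a factor of two. With a fixed larger number of draws per step, the limiting rate is bounded below uniformly in the budget.
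\end{abstract}

\tableofcontents

\section{INTRODUCTION}\label{sec:intro}

Many differentially private releases add noise to a sum of per-record statistics. Histograms, the Gram matrix of a regression \citep{bernstein2019} and log-sums of compositional data \citep{guo2024} all have this form. The likelihood of such a release is rarely tractable. \citet{ju2022} therefore treat the confidential records as missing data and alternate between updating the parameter and imputing the records. Their imputation step is an independence Metropolis-within-Gibbs sampler (IMwG). Its cost has motivated approximate alternatives, such as that of \citet{awan2026}.

\citet{xiong2025} use the exchangeability of the records to improve this step. Their Single-Offer-Multiple-Attempts sampler (SOMA) draws one candidate record from the model and tries it against every current record. They prove that SOMA accepts more often than IMwG, bound both convergence rates for $n=2$, and explain why their coupling does not extend to $n>2$. Acceptance rates do not settle the comparison, because an accepted candidate may be close to the record it replaces. The question behind the algorithm was thus left open: is SOMA faster on a large database, and by how much?

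We answer this question, with three contributions.
\begin{itemize}
\item First, we compute $\lim_n n\cdot\Gap$ for every sampler in a class that includes IMwG, the exact Gibbs sampler and SOMA on subsets (Theorem~\ref{thm:main}).
\item Second, we compute the limit for SOMA and find a duality: it equals the limit for the exact Gibbs sampler with the noise reflected (Theorem~\ref{thm:soma}). For every $n$, SOMA is also within a factor of two of the best reversible single-offer sampler (Proposition~\ref{prop:finite}).
\item Third, we find the order of these limits for large privacy budgets (Theorem~\ref{thm:budget}). SOMA gains a factor of order $\epsilon^{p}$ over IMwG, where $p$ is the dimension of a record, but still slows down like $\epsilon^{2}$. Using several offers removes this remaining loss.
\end{itemize}

Earlier work compares approximate Gibbs samplers with exact ones \citep{qin2025} and limits the gain available from multiple proposals \citep{pozza2025}. \citet{ascolani2024} bound the rate of Gibbs samplers for smooth, strongly log-concave targets. This excludes Laplace noise and most nonlinear statistics. Walks that add points and then discard some are analysed for strongly Rayleigh measures by \citet{anari2022}, who also use the viewpoint of the discarded points.

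Our proof uses the martingale method of \citet{lu1993} for systems with a conservation law. That literature gives the order of the gap in considerable generality \citep{caputo2003}, and its value in solvable models \citep{carlen2003}. Our formula for $\gamma$ is analogous to the variational formula for the diffusion coefficient of a non-gradient particle system \citep{varadhan1993}. The new step is Lemma~\ref{lem:one}, which uses exchangeability to bound each martingale increment with the sharp constant. To our knowledge, the limit of the gap was not known for any of the three samplers in this generality.

Section~\ref{sec:setup} describes the target and the existing samplers. Section~\ref{sec:pool} introduces samplers with several offers. Section~\ref{sec:rates} states the convergence results, and the appendix proves them.

\section{PROBLEM FORMULATION}\label{sec:setup}

\subsection{Privatized Sums}

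During the imputation step the parameter is fixed, so the model is a single probability measure $f$ on a standard Borel space $\X$. To treat counts and continuous statistics together, let $\G=\mathbb Z^{d_0}\times\R^{d-d_0}$, with $dz$ the product of counting and Lebesgue measure. Put $Q_L=\G\cap[-L,L]^d$.

Given a statistic $t:\X\to\G$, a noise density $\phi$ on $\G$ and an output $s\in\G$, the imputation target is
\begin{equation}\label{eq:target}
\pi_{n,s}(dx)\propto\phi(\xi)\prod_{i=1}^n f(dx_i),\qquad \xi=\xi(x)=s-\sum_{i=1}^n t(x_i).
\end{equation}
We call $\xi$ the \emph{residual}, and write $\bar t=\int t\,df$.

\begin{assumption}\label{as:t}
The statistic $t$ is bounded. For some $j\ge1$, $c>0$ and $z_0\in\G$, the law of $t(X_1)+\dots+t(X_j)$ under $f^{j}$ is at least $c\,dz$ on $z_0+Q_1$.
\end{assumption}

\begin{assumption}\label{as:phi}
We have $\phi=e^{-U}$, where $U:\R^d\to\R$ is convex, Lipschitz and tends to infinity at infinity.
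\end{assumption}

Assumption~\ref{as:phi} holds for the Laplace, discrete Laplace and $K$-norm mechanisms at every budget. Together the assumptions imply that changing one record changes $\phi(\xi)$ by a bounded factor, which is pure differential privacy. Assumption~\ref{as:t} allows atoms and singular parts, such as those created by clamping.

\begin{example}[Regression and compositional data]\label{ex:cont}
Discard any constant coordinates of $t$ and take $\G=\R^d$. Suppose that on some connected open set of records the model has a positive continuous density, and $t$ is $C^1$ with image in no hyperplane. Then $(x_1,\dots,x_d)\mapsto\sum_i t(x_i)$ is a submersion somewhere, and further convolution gives Assumption~\ref{as:t}. This applies to the clamped Gram matrix and the clamped log-composition studied by \citet{xiong2025}.
\end{example}

\begin{example}[Histograms]\label{ex:hist}
With $d+1$ bins of positive probability, let $t$ list the indicators of the first $d$ bins and take $\G=\mathbb Z^d$. For a realization $\nu\in\R^{d+1}$ of the Laplace noise, the posterior is \eqref{eq:target} with $s$ the true counts and $\phi(z)\propto\exp\{-\frac\epsilon2\|\nu+(z,-\sum_l z_l)\|_1\}$.
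\end{example}

\subsection{Gibbs, Metropolis-within-Gibbs, and SOMA}

The exact Gibbs sampler redraws a uniformly chosen record from its full conditional. The other two samplers draw an \emph{offer} $Y\sim f$. Let $w_0=\phi(\xi)$ and $w_i=\phi(\xi+t(x_i)-t(Y))$. Random-scan IMwG, denoted RAN, chooses $i$ uniformly and replaces $x_i$ by $Y$ with probability $\min\{1,w_i/w_0\}$. SOMA chooses $i$ with probability $w_i/W$, where $W=w_1+\dots+w_n$, and accepts with probability $\min\{1,W/(W+w_0-w_i)\}$.

The parameter update uses the records only as an unordered collection. We therefore measure convergence on symmetric functions.

\begin{definition}[Spectral gap]
For a $\pi$-reversible kernel $P$ and a stationary step $(X,X')$, set
\[
\cE_P(F)=\tfrac12\E\{F(X)-F(X')\}^2,\qquad \Gap(P)=\inf_F\frac{\cE_P(F)}{\Var_\pi F},
\]
where $F$ ranges over nonconstant permutation-invariant functions in $L^2(\pi)$.
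\end{definition}

The worst ratio of asymptotic variance to posterior variance over such $F$ is $2/\Gap-1$. Gibbs and RAN are positive operators, and by Proposition~\ref{prop:finite} the spectrum of SOMA on symmetric functions lies above $-C/n$. For large $n$, the $L^2$ convergence rate of each unordered chain is thus $1-\Gap$.

\begin{definition}[Local update]\label{def:local}
A \emph{local update} on $b$ records is a measurable family $K=(K_\zeta)_{\zeta\in\G}$ of Markov kernels on $\X^b$ with two properties:
\begin{itemize}
\item[(i)] $K_\zeta$ is reversible with respect to $\pi_{b,\zeta}$;
\item[(ii)] for some $c>0$ and all $x,\zeta$, the measure $K_\zeta(x,\cdot)$ is at least $c$ times the law of $(Y,x_2,\dots,x_b)$, $Y\sim f$, when the order of the records is ignored.
\end{itemize}
The sampler $P_K$ on $n$ records picks $b$ distinct indices uniformly and applies $K_\zeta$ to them. Here $\zeta$ is the residual plus the sum of $t$ over the chosen records.
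\end{definition}

Gibbs and RAN are local updates with $b=1$. Property (ii) holds because one replacement changes $\phi(\xi)$ by a bounded factor.

\section{SAMPLERS WITH SEVERAL OFFERS}\label{sec:pool}

The following family separates the number of offers from the number of records they are tried against.

\begin{algo}[The pool sampler $P_{k,b}$]\ \\
\textbf{Stage 1}: Choose $b$ of the $n$ records uniformly, and pool them with offers $Y_1,\dots,Y_k\overset{iid}\sim f$.\\
\textbf{Stage 2}: Keep $b$ of the $b+k$ pooled points, in random order. Each subset is chosen with probability proportional to the value of $\phi$ at the resulting residual.
\end{algo}

Stage 2 draws the block from its conditional law given the unordered pool and the other records. Hence $P_{k,b}$ comes from a local update, and for symmetric $F$
\begin{equation}\label{eq:pool}
\cE_{k,b}(F)=\E\Var\big(F(X)\mid\{X_1,\dots,X_b,Y_1,\dots,Y_k\},\,X_{b+1},\dots,X_n\big).
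\end{equation}
This is nondecreasing in $b$. SOMA is the Metropolized version of $P_{1,n}$, in the sense of \citet{liu1996}.

\begin{proposition}[Comparison for every $n$]\label{prop:finite}
Let $\pi\propto\eta f^{n}$, with $\eta$ positive and symmetric. For every symmetric $F\in L^2(\pi)$:
\begin{itemize}
\item[(a)] $\cE_{1,n}(F)\le\cE_\soma(F)$. For the target \eqref{eq:target} under Assumptions~\ref{as:t} and~\ref{as:phi}, also $\cE_\soma(F)\le(1+C/n)\,\cE_{1,n}(F)$.
\item[(b)] $\cE_\ran(F)\le(1+1/n)\,\cE_\soma(F)$.
\item[(c)] $\cE_P(F)\le2\,\cE_\soma(F)$ for every $\pi$-reversible sampler $P$ that draws one independent offer from $f$ and keeps $n$ of the $n+1$ available points.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:finite}.

\section{CONVERGENCE RATES}\label{sec:rates}

\subsection{The Limit of the Spectral Gap}\label{sec:limit}

Let
\[
\cH=\Big\{h\in L^2(f):\ \int h\,df=0,\ \int h\,t\,df=0\Big\}.
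\]
We assume $\cH\ne\{0\}$. This excludes only the case in which the noiseless sum determines the unordered database through an affine formula.

Under the product law $\Pi_b=f^b\otimes\phi$ of $(X_1,\dots,X_b,\xi)$, the conditional law of the records given $\zeta=\xi+\sum_i t(X_i)$ is $\pi_{b,\zeta}$. A local update $K$ therefore defines a $\Pi_b$-reversible chain that preserves $\zeta$. Let $\cD_K$ be its Dirichlet form, and define
\begin{equation}\label{eq:gamma}
\gamma(K)=\inf_{h,\chi}\ \cD_K\Big(\sum_{i=1}^b h(x_i)+\chi(\xi)\Big).
\end{equation}
Here and below, $\inf_{h,\chi}$ is over unit vectors $h\in\cH$ and all $\chi\in L^2(\phi)$.

\begin{theorem}[Exact rate of a local sampler]\label{thm:main}
Let Assumptions~\ref{as:t} and~\ref{as:phi} hold, and let the outputs satisfy $s_n/n\to\bar t$. For every local update $K$, the sampler $P_K$ with target $\pi_{n,s_n}$ satisfies
\[
\lim_{n\to\infty}n\Gap(P_K)=\gamma(K)\in(0,\infty).
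\]
\end{theorem}

The condition on $s_n$ holds almost surely for outputs generated by the model. With independent $X,Y\sim f$ and $\xi\sim\phi$, and with $v=t(X)-t(Y)$, formula \eqref{eq:gamma} gives
\begin{align*}
\gamma_\gibbs&=\inf_{h,\chi}\ \E\Var\big(h(X)+\chi(\xi)\mid\xi+t(X)\big),\\
\gamma_\ran&=\inf_{h,\chi}\ \tfrac12\E\Big[\min\Big\{1,\frac{\phi(\xi+v)}{\phi(\xi)}\Big\}\big\{h(Y)-h(X)+\chi(\xi+v)-\chi(\xi)\big\}^2\Big].
\end{align*}
We write $\gamma_{k,b}$ for the constant of $P_{k,b}$. SOMA looks at all $n$ records, so it needs a separate statement.

\begin{theorem}[Exact rate of SOMA]\label{thm:soma}
Under the hypotheses of Theorem~\ref{thm:main}, for each fixed $k$,
\begin{equation}\label{eq:ginf}
\lim_{n\to\infty}n\Gap(P_{k,n})=\gamma_{k,\infty}:=\inf_{h,\chi}\ \E\Var\Big(\sum_{l=1}^k h(Y_l)+\chi(\xi)\ \Big|\ \xi-\sum_{l=1}^k t(Y_l)\Big),
\end{equation}
and $\gamma_{k,b}\uparrow\gamma_{k,\infty}$ as $b\to\infty$. Moreover $n\Gap(P_\soma)\to\gamma_\soma:=\gamma_{1,\infty}$, and this is the Gibbs constant for the reflected noise density $z\mapsto\phi(-z)$. In particular, if $\phi$ is even, then
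\[
\lim_{n\to\infty}\frac{\Gap(P_\soma)}{\Gap(P_\gibbs)}=1.
\]
\end{theorem}

Laplace noise in Example~\ref{ex:cont} is even. In Example~\ref{ex:hist}, reflecting $\phi$ replaces $\nu$ by $-\nu$, so the two limits have the same distribution over the noise.

\begin{remark}
The residual relaxes in a bounded number of steps, whereas the empirical distribution of the records needs order $n$ steps. The function $h$ is a slow direction of the empirical distribution. It is orthogonal to $t$ because the release pins down $\sum_i t(x_i)$. The function $\chi$ accounts for the part of each move that later moves undo as the residual returns to equilibrium.
\end{remark}

\begin{remark}
A Gibbs step removes a record blindly and inserts one with a weight given by $\phi$. A SOMA step inserts blindly and removes with a weight given by $\phi$. On a large database the records available for removal look like a sample from $f$, so the two steps differ only in the sign of the residual. This explains the duality.
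\end{remark}

\subsection{Dependence on the Privacy Budget}\label{sec:budget}

When $\G=\R^d$, replace $\phi$ by $\delta^{-d}\phi(\cdot/\delta)$. For the Laplace mechanism, $\delta$ is proportional to $1/\epsilon$. Call $(f,t)$ \emph{regular of dimension $p$} if $\X$ is a convex body in $\R^p$, $f$ has a density bounded above and away from zero, and $t$ is $C^1$ and bi-Lipschitz with image in no hyperplane. Means and second moments of such records are examples. Regularity implies Assumption~\ref{as:t}, as in Example~\ref{ex:cont}.

\begin{theorem}[Large privacy budgets]\label{thm:budget}
In (a) and (b), $\delta$ is sufficiently small, $b=\infty$ is allowed, and the implied constants do not depend on $\delta$ or $b$.
\begin{itemize}
\item[(a)] If $(f,t)$ is regular of dimension $p$, then
\[
\gamma_\ran\asymp\delta^{p+2},\qquad\gamma_{1,b}\asymp\delta^2\min\{1,b\delta^p\},\qquad\gamma_\soma\asymp\delta^2.
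\]
\item[(b)] If in addition $t(x)=x$, so that $p=d$, then $\gamma_{2,b}\asymp\min\{1,b^2\delta^d\}$ for $b\ge2$.
\item[(c)] For every $(f,t)$ satisfying Assumption~\ref{as:t}, there are $k$ and $c>0$ such that $\gamma_{k,\infty}\ge c$ for all noise densities satisfying Assumption~\ref{as:phi}.
\end{itemize}
\end{theorem}

By (a), the speed-up grows linearly with the number of attempts until $b\asymp\delta^{-p}$. The general ceiling of \citet{pozza2025} and \citet{xiong2025} is therefore attained, up to a constant, in this range. The exponent is the dimension $p$ of a record, even when the release has a much larger dimension $d$. By Proposition~\ref{prop:finite}(c), no reversible sampler with one offer from $f$ avoids the factor $\delta^2$. Table~\ref{tab:cost} shows what a second offer gains.

\begin{table}[ht]
\centering
\caption{Order of the cost of one relaxation time for a privatized mean in $\R^d$, for large $\epsilon$ and $n\to\infty$.}
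\label{tab:cost}
\begin{tabular}{lcc}
\toprule
Sampler & Sequential steps & Evaluations of $\phi$\\
\midrule
RAN & $n\epsilon^{d+2}$ & $n\epsilon^{d+2}$\\
SOMA & $n\epsilon^2$ & $n^2\epsilon^2$\\
$P_{1,b}$ with $b\asymp\epsilon^d$ & $n\epsilon^2$ & $n\epsilon^{d+2}$\\
$P_{2,b}$ with $b\asymp\epsilon^{d/2}$ & $n$ & $n\epsilon^d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The limit $n\to\infty$ is taken with the model and the noise fixed. We do not quantify how large $n$ must be as a function of $\epsilon$. The results concern the imputation step with a random scan, and do not cover systematic scans or the parameter update. Theorems~\ref{thm:main}, \ref{thm:soma} and~\ref{thm:budget}(c) allow clamping, while parts (a) and (b) of Theorem~\ref{thm:budget} require regularity.
\end{remark}

\appendix

\section{PROOFS AND TECHNICAL RESULTS}

Constants $c,C>0$ may depend on $f,t,\phi$ and the local update, and may change from line to line. They never depend on the number of records or on the test function. We often use that $\phi(z+w)\asymp\phi(z)$ for bounded $w$, and that $\phi(z)\le Ce^{-c|z|}$. The first fact implies that, under any $\pi_{m,s}$, the density of one record with respect to $f$ lies between $c$ and $C$.

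For symmetric $F$, with $X\sim\pi_{m,s}$ and an independent $Y\sim f$, put
\[
\cE_0(F)=\E\{F(X)-F(Y,X_2,\dots,X_m)\}^2.
\]
Definition~\ref{def:local}(ii) gives $\cE_0\le C\cE_K$, where $\cE_K=\cE_{P_K}$. By symmetry, $\cE_K(F)$ can be computed by updating the first $b$ records. Note also that $\cD_K^{1/2}$ is a seminorm and $\cD_K(g)\le2\|g\|^2$.

\subsection{Proofs of Section~\ref{sec:pool}}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Shuffle the records and the offer into $Z_0,\dots,Z_n$. Let $I$ be the position of the offer, and put $F_i=F(Z_{-i})$. Given $Z$, the index $I$ has probabilities $a_i\propto\eta(Z_{-i})$. The samplers $P_{1,n}$, SOMA and RAN move the omitted index from $i$ to $j\ne i$ with respective probabilities
\[
a_j,\qquad\frac{a_j}{1-a_i\wedge a_j},\qquad\frac{a_i\wedge a_j}{n\,a_i}.
\]
This gives (a), since $a_i\wedge a_j\le\min\{1/2,C/n\}$ for the target \eqref{eq:target}.

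For (b), center the $F_i$ so that $\sum_i a_iF_i=0$. The matrix $(a_i\wedge a_j)$ is positive semidefinite, so
\[
\tfrac12\sum_{i,j}(a_i\wedge a_j)(F_i-F_j)^2\le\sum_{i,j}(a_i\wedge a_j)F_i^2\le(n+1)\sum_i a_iF_i^2.
\]
Divide by $n$, average over $Z$ and use (a).

For (c), let $G$ be the conditional mean of $F(X)$ given the unordered pool. Let $M$ be the event that the unordered state changes. On $M$ the pool is the smallest multiset containing both $X$ and $X'$, so $G$ is symmetric in $(X,X')$ there. Reversibility gives
\[
\cE_P(F)\le\E[(F(X)-G)^2+(F(X')-G)^2;M]=2\E[(F(X)-G)^2;M]\le2\cE_{1,n}(F).\qedhere
\]
\end{proof}

\subsection{Two Inequalities for the Residual}

Write $\nabla_w\chi(z)=\chi(z+w)-\chi(z)$. Call a random $v\in\G$ \emph{spread}, with parameters $(B,j,c)$ and $B\ge2$ an integer, if $v\in Q_B$ and the sum of $j$ independent copies has law at least $c\,dz$ on $Q_{2B}$. By repeated convolution, the cube in Assumption~\ref{as:t} can be made arbitrarily large. Hence $t(X)-t(Y)$ is spread.

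\begin{lemma}\label{lem:res}
Let $v$ be spread, and put $L=(j+3)B$.
\begin{itemize}
\item[(a)] If $\xi\sim\phi$ is independent of $v$, then $\Var\chi(\xi)\le C\,\E\{\nabla_v\chi(\xi)\}^2$ for $\chi\in L^2(\phi)$.
\item[(b)] For every square-integrable $A$ defined jointly with $v$, and every $\chi\in L^2(Q_{L+B})$,
\[
\min_{a\in\R^d}\E(A-a\cdot v)^2\le C\,\E\int_{Q_L}\{A-\nabla_v\chi(z)\}^2\,dz.
\]
\end{itemize}
The constants depend only on $d$ and the parameters of $v$, and in (a) on the Lipschitz constant of $U$ and the second moment of the Lebesgue density proportional to $e^{-U}$.
\end{lemma}

\begin{proof}
In each part let $D^2$ be the expectation on the right. We use
\begin{equation}\label{eq:cocycle}
\nabla_{w+w'}\chi=\nabla_w\chi+(\nabla_{w'}\chi)(\cdot+w).
\end{equation}

(a) Applying \eqref{eq:cocycle} to $j$ copies of $v$ gives $\int_{Q_{2B}}\|\nabla_w\chi\|_{L^2(\phi)}^2\,dw\le CD^2$. Let $\Lambda(y)=\prod_l(1-|y_l|)_+$, which satisfies $\int_\G\Lambda(y-z)\,dz=1$ for every $y\in\R^d$. Put $\tilde\chi(y)=\int_\G\Lambda(y-z)\chi(z)\,dz$. For $z\in\G$ and almost every $y\in z+[0,1]^d$,
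\[
|\tilde\chi(y)-\chi(z)|+|\operatorname{grad}\tilde\chi(y)|\le C\int_{Q_2}|\nabla_w\chi(z)|\,dw.
\]
Take $z\sim\phi$ and $y$ uniform on $z+[0,1]^d$. Then both terms on the left have $L^2$ norm at most $CD$, and $y$ has a Lebesgue density comparable to $e^{-U}$. A log-concave probability density has Poincar\'e constant at most a universal multiple of its second moment \citep{bobkov1999}. Thus $\Var\tilde\chi(y)\le CD^2$, and (a) follows.

(b) Let $[u]_R$ be the distance from $u$ to the constants in $L^2(Q_R)$. We have $\E[\nabla_v\chi]_L^2\le D^2$, so \eqref{eq:cocycle} gives $\int_{Q_{2B}}[\nabla_w\chi]_{3B}^2\,dw\le CD^2$. Write a fixed $w\in Q_B$ as $w'+(w-w')$ and average over $w'\in Q_B$. This gives $[\nabla_w\chi]_{2B}\le CD$ for \emph{every} $w\in Q_B$.

Let $\ell(w)$ be the mean of $\nabla_w\chi$ over $Q_B$. It is bounded on $Q_B$, and by \eqref{eq:cocycle},
\[
|\ell(w+w')-\ell(w)-\ell(w')|\le CD\qquad(w,w',w+w'\in Q_B).
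\]
We now use the doubling argument of \citet{hyers1941}. Choose $a$ so that $\ell_0(w)=\ell(w)-a\cdot w$ vanishes at the standard basis vectors. If $w^*$ is the coordinatewise fractional part of $w\in Q_B$, then
\[
\ell_0(w)=\ell_0(w^*)+O(D)=\tfrac12\ell_0(2w^*)+O(D).
\]
Taking suprema gives $\sup_{Q_B}|\ell_0|\le CD$. Finally, $\E\{A-\ell(v)\}^2\le CD^2$ by Jensen's inequality.
\end{proof}

For small $\lambda\in\R^d$, define the tilts $f_\lambda\propto e^{\lambda\cdot t}f$ and $\phi_\lambda(z)\propto e^{\lambda\cdot z}\phi(z)$, and put $\Pi_b^\lambda=f_\lambda^b\otimes\phi_\lambda$. Replacing $(f,\phi)$ by $(f_\lambda,\phi_\lambda)$ leaves every $\pi_{m,s}$ unchanged. The same update $K$ is therefore reversible for $\Pi_b^\lambda$. Let $\cD_K^\lambda$, $\cH_\lambda$ and $\gamma^\lambda(K)$ be the corresponding objects. The assumptions and Lemma~\ref{lem:res} hold with constants uniform in small $\lambda$.

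\begin{lemma}\label{lem:pos}
We have $0<\gamma(K)<\infty$ and $\liminf_{\lambda\to0}\gamma^\lambda(K)\ge\gamma(K)$.
\end{lemma}

\begin{proof}
Finiteness is clear. Let $g=\sum_ih(x_i)+\chi(\xi)$, $A=h(X)-h(Y)$ and $v=t(X)-t(Y)$. Definition~\ref{def:local}(ii) gives
\begin{equation}\label{eq:ell}
\cD_K(g)\ge c\,\E\{A-\nabla_v\chi(\xi)\}^2.
\end{equation}
Now $\phi\ge c$ on $Q_L$, and $\min_a\E(A-a\cdot v)^2=2$ for a unit vector $h\in\cH$. So Lemma~\ref{lem:res}(b) gives $\gamma(K)>0$.

Next take a unit vector $h\in\cH_\lambda$ and a $\phi_\lambda$-centered $\chi$. We may assume $\cD_K^\lambda(g)\le\gamma(K)$. The tilted form of \eqref{eq:ell} and Lemma~\ref{lem:res}(a) give $\|\chi\|_{L^2(\phi_\lambda)}\le C$. The function $R=(d\Pi_b^\lambda/d\Pi_b)^{1/2}$ depends only on the conserved quantity $\zeta$, so $\cD_K(Rg)=\cD_K^\lambda(g)$. Also $R=(1+O(|\lambda|))(\phi_\lambda/\phi)^{1/2}$, and $(\phi_\lambda/\phi)^{1/2}\to1$ in $L^2(\phi)$. Since the records and $\xi$ are independent under $\Pi_b$,
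\[
\Big\|Rg-\sum_ih(x_i)-(\phi_\lambda/\phi)^{1/2}\chi\Big\|_{L^2(\Pi_b)}\to0
\]
uniformly over such $h,\chi$. Finally, $h$ is within $O(|\lambda|)$ of a unit vector of $\cH$. Hence $\cD_K^\lambda(g)\ge\gamma(K)-o(1)$.
\end{proof}

\subsection{Revealing One Record}

The covariance of $t$ is nonsingular by Assumption~\ref{as:t}. So there is $\alpha_0>0$ such that, whenever $|s/m-\bar t|\le\alpha_0$, some $\lambda=O(|s/m-\bar t|)$ satisfies $\int t\,df_\lambda=s/m$. In this subsection $\lambda$ is this tilt, $\Sigma$ is the covariance of $t$ under $f_\lambda$, and $\pi=\pi_{m,s}$. Put $\zeta_r=\xi+\sum_{i\le r}t(x_i)$.

The next lemma is a local limit theorem. The weight $\omega$ removes the singular part of the law of the sum.

\begin{lemma}\label{lem:llt}
There is a function $0\le\omega\le1$ of the last $\lfloor\sqrt m\rfloor$ records such that $\E_\pi[1-\omega\mid X_1]\le Ce^{-c\sqrt m}$, with the following property. Fix $\beta\in(0,1)$. For large $m$ and $0\le r\le(1-\beta)m$, the image of $\omega\pi$ under $x\mapsto(x_1,\dots,x_r,\xi)$ has a density $\varrho_r$ with respect to $\Pi_r^\lambda$. It depends only on $\zeta_r$, and
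\begin{equation}\label{eq:rho}
\varrho_r=\Big(1-\frac rm\Big)^{-d/2}\exp\Big\{-\frac{|\Sigma^{-1/2}(\zeta_r-rs/m)|^2}{2(m-r)}\Big\}+o(1)
\end{equation}
as $m\to\infty$, uniformly in $r,\zeta_r$ and $s$. Moreover $\E_\pi|\xi|^2\le C$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $t$ under $f_\lambda$, and let $\mu$ be uniform on $z_0+Q_1$. Then $\nu^{*j}\ge c_0\mu$ with $c_0>0$ independent of $\lambda$. Divide the last $\lfloor\sqrt m\rfloor$ records into groups of $j$, ignoring any remainder. Mark each group independently, with probability $c_0\,d\mu/d\nu^{*j}$ evaluated at its sum. Under $f_\lambda^m$, each group is marked with probability $c_0$, and the sum of a marked group has law $\mu$. Let $\omega$ be the conditional probability of at least two marks. Then $\int(1-\omega)\,df_\lambda^m\le Ce^{-c\sqrt m}$.

For $N\ge\beta m$, consider the law of the sum of the last $N$ statistics under $\omega f_\lambda^m$. Its Fourier transform on $[-\pi,\pi]^{d_0}\times\R^{d-d_0}$ is within $Ce^{-c\sqrt m}$ of $\hat\nu^N$. Its modulus is at most $|\hat\mu|^2|\hat\nu|^{N-\sqrt m}$. Here $|\hat\mu|^2$ is integrable, and
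\[
|\hat\nu(y)|^j\le1-c_0+c_0|\hat\mu(y)|\le e^{-c\min\{1,|y|^2\}}.
\]
In the inversion formula, the region $|y|>1$ thus contributes an exponentially small amount. On $|y|\le1$, rescale by $\sqrt N$, expand $\hat\nu$ to second order and use the Gaussian majorant. The sum therefore has a density
\[
q_N(z)=N^{-d/2}\big\{\varphi_\Sigma\big((z-Ns/m)/\sqrt N\big)+o(1)\big\},
\]
uniformly in $z,N,\lambda$, where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

The normalizing constant is
\[
Z=\int\phi_\lambda(\xi(x))\,f_\lambda^m(dx)=\int\phi_\lambda(z)q_m(s-z)\,dz+O(e^{-c\sqrt m})=m^{-d/2}\{\varphi_\Sigma(0)+o(1)\}.
\]
We have $\varrho_r=q_{m-r}(s-\zeta_r)/Z$, which gives \eqref{eq:rho}. The bound on $\E_\pi[1-\omega\mid X_1]$ follows because $\phi_\lambda$ is bounded, $Z\ge cm^{-d/2}$, and the density of $X_1$ is bounded below. The moment bound follows from $\varrho_0\le C$ and the deterministic bound $|\xi|\le Cm$.
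\end{proof}

\begin{lemma}[Sharp bound on one increment]\label{lem:one}
Let $0<\gamma'<\gamma(K)$. There are $\alpha>0$, $m_1$ and $C$ such that, for $m\ge m_1$, $|s/m-\bar t|\le\alpha$ and symmetric $F\in L^2(\pi_{m,s})$,
\[
\Var\big(\E[F\mid X_1]\big)\le\frac{\cE_K(F)}{\gamma'}+\frac C{m^2}\Var F.
\]
\end{lemma}

\begin{proof}
Assume $\E F=0$. Write $V=\Var F$, $\cE=\cE_K(F)$ and $r=\lfloor m/2\rfloor$. Unless indicated otherwise, norms are taken under the tilted product laws.

\textbf{Step 1: passage to the product law.} For $i\le r$, let $u^{(i)}$ be the density, with respect to $\Pi_i^\lambda$, of the image of the signed measure $F\omega\pi$ under $x\mapsto(x_1,\dots,x_i,\xi)$. Explicitly,
\[
u^{(i)}(x_1,\dots,x_i,\xi)=\varrho_i(\zeta_i)\int F(x_1,\dots,x_i,y)\,M_i(\zeta_i,dy).
\]
Here $M_i(\zeta,\cdot)$ is the conditional law of the other records under $\omega f_\lambda^{m-i}$, given that their statistics sum to $s-\zeta$. A move among the first $i$ records preserves $\zeta_i$, so it changes neither $\varrho_i$ nor $M_i$. By \eqref{eq:rho}, $\varrho_b\le1+o(1)$ and $\varrho_r\le C$. Jensen's inequality now gives
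\begin{equation}\label{eq:transfer}
\cD_K^\lambda(u^{(b)})\le(1+o(1))\cE,\qquad\|u^{(r)}\|^2\le CV,\qquad\|\Delta\|^2\le C\cE_0(F)\le C\cE,
\end{equation}
where, with $Y\sim f$ and $\xi'=\xi+t(X_1)-t(Y)$,
\[
\Delta=u^{(r)}(Y,X_2,\dots,X_r,\xi')-u^{(r)}(X_1,X_2,\dots,X_r,\xi).
\]

\textbf{Step 2: $u^{(b)}$ is nearly additive.} For fixed $\xi$, take the Hoeffding decomposition of the symmetric function $u^{(r)}$ under $f_\lambda^r$:
\[
u^{(r)}=u_0(\xi)+\sum_iu_1(x_i,\xi)+\sum_{i<i'}u_2(x_i,x_{i'},\xi)+\cdots.
\]
Orthogonality gives $\binom rl\|u_l\|^2\le CV$. The function $u^{(b)}$ is the sum of the terms that involve only the first $b$ records.

For fixed $(X_1,Y,\xi)$, the function $\Delta$ is symmetric in $X_2,\dots,X_r$. Its first-order Hoeffding term in $X_2$ is
\[
u_1(X_2,\xi')-u_1(X_2,\xi)+u_2(Y,X_2,\xi')-u_2(X_1,X_2,\xi).
\]
There are $r-1$ orthogonal terms of this form, so each has squared norm at most $C\cE/m$. The two $u_2$ terms have norm at most $C\sqrt V/m$. Put $h(x)=\int u_1(x,z)\phi_\lambda(z)\,dz$. Applying Lemma~\ref{lem:res}(a) to $u_1(x,\cdot)$ and integrating over $x$ gives
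\[
\|u_1-h\|\le C\sqrt{\cE/m}+C\sqrt V/m.
\]
The same bound holds for $\|u^{(b)}-g\|$, where $g=\sum_{i\le b}h(x_i)+u_0(\xi)$. By \eqref{eq:transfer},
\begin{equation}\label{eq:energy}
\cD_K^\lambda(g)^{1/2}\le(1+o(1))\sqrt\cE+C\sqrt V/m.
\end{equation}

\textbf{Step 3: $h$ is nearly orthogonal to $t$.} We have $\int h\,df_\lambda=0$, and $h+\E_\pi[F\omega]$ is the density of the first marginal of $F\omega\pi$ with respect to $f_\lambda$. Exchangeability and $\sum_i\{t(X_i)-s/m\}=-\xi$ give
\[
\int h\,(t-s/m)\,df_\lambda=\E_\pi[F\omega\{t(X_1)-s/m\}]=-\frac{\E_\pi[F\xi]}m+O(e^{-c\sqrt m}\sqrt V).
\]
Since $\E_\pi|\xi|^2\le C$, the function $h$ is within $C\sqrt V/m$ of $\cH_\lambda$. The definition of $\gamma^\lambda(K)$ and \eqref{eq:energy} yield
\begin{equation}\label{eq:hbound}
\gamma^\lambda(K)^{1/2}\|h\|\le(1+o(1))\sqrt\cE+C\sqrt V/m.
\end{equation}

\textbf{Step 4: return to $\pi$.} By Lemma~\ref{lem:llt}, the density of $X_1$ with respect to $f_\lambda$ is $1+o(1)$ uniformly. By the same lemma and Cauchy--Schwarz, both $|\E_\pi[F\omega]|$ and $\|\E_\pi[F(1-\omega)\mid X_1]\|_{L^2(\pi)}$ are at most $Ce^{-c\sqrt m}\sqrt V$. Hence
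\[
\|\E_\pi[F\mid X_1]\|_{L^2(\pi)}\le(1+o(1))\|h\|+C\sqrt V/m.
\]
By Lemma~\ref{lem:pos}, we can choose $\alpha$ so that $\gamma^\lambda(K)\ge\{\gamma'+\gamma(K)\}/2$. Substitute \eqref{eq:hbound} and square, using $(x+y)^2\le(1+a)x^2+(1+a^{-1})y^2$ with $a$ small.
\end{proof}

\subsection{Atypical Sums and Large Residuals}

The first lemma is crude but holds for every output. It uses the complementary-path device of \citet{jerrum1989}.

\begin{lemma}\label{lem:crude}
For all $m\ge1$, all $s\in\G$ and symmetric $F$, we have $\Var_{\pi_{m,s}}F\le e^{Cm^{2/3}}\cE_0(F)$.
\end{lemma}

\begin{proof}
Given $x,x'\in\X^m$, exchange their coordinates one at a time in a uniformly random order. After $i$ exchanges call the pair $(z^i,\bar z^i)$, so that $z^0=x$ and $z^m=x'$. Hoeffding's inequality holds for sampling without replacement \citep{hoeffding1963}. Thus, with probability at least $1/2$ over the order,
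\[
|\xi(z^i)-(1-i/m)\xi(x)-(i/m)\xi(x')|\le Cm^{2/3}\quad\text{for all }i.
\]
Also $\xi(z^i)+\xi(\bar z^i)=\xi(x)+\xi(x')$. Since $U$ is convex and Lipschitz, on this event
\[
\phi(\xi(x))\,\phi(\xi(x'))\le e^{Cm^{2/3}}\phi(\xi(z^i))\,\phi(\xi(\bar z^i)).
\]
For a fixed order, the map $(x,x')\mapsto(z^i,\bar z^i)$ preserves $f^{2m}$. Telescoping $F(x)-F(x')$ and using Cauchy--Schwarz gives
\[
\Var F\le m^2e^{Cm^{2/3}}\,\E\{F(Z)-F(\bar Z_1,Z_2,\dots,Z_m)\}^2,
\]
with $Z,\bar Z$ independent draws from $\pi_{m,s}$. The law of $\bar Z_1$ is at most $Cf$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $s_n/n\to\bar t$. There are $\kappa,C>0$ such that, for all large $n$ and all large $R$, every symmetric $F\in L^2(\pi_{n,s_n})$ is a sum $F_1+F_2$ of symmetric functions with $F_1=0$ on $\{|\xi|\ge R\}$ and
\[
\cE_0(F_1)+\|F_2\|^2\le C\cE_0(F)+Ce^{-\kappa R}\|F\|^2.
\]
\end{lemma}

\begin{proof}
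Obtain $x'$ from $x$ by replacing $j$ uniformly chosen records with draws from $f$. Primes denote values at $x'$. We claim that for suitable fixed $j,R_0$ and all large $n$,
\begin{equation}\label{eq:drift}
\E\big[e^{\{U(\xi)-U(\xi')\}/2}\mid x\big]\ge2\qquad\text{whenever }|\xi|\ge R_0.
\end{equation}
Outside a fixed ball, $U$ increases along rays from the origin with slope at least some $a>0$. Put $e=\xi/|\xi|$, and draw the new records instead from the tilt of $f$ with mean $\bar t+\beta e$. For small $\beta$, this change of measure has relative entropy at most $C\beta^2j$. Under it, $\xi'$ has mean
\[
(1-j/n)\xi-j\beta e+j(s_n/n-\bar t)
\]
and mean absolute deviation at most $C\sqrt j$. If $R_0$ and $n$ are large in terms of $j$, Jensen's inequality bounds the logarithm of the left side of \eqref{eq:drift} below by
\[
\tfrac12a\beta j-C\sqrt j-C\beta^2j.
\]
Choosing $\beta$ small and then $j$ large proves the claim.

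Let $q=d\pi_{n,s_n}/df^n$, and let $H$ be symmetric and supported on $\{|\xi|\ge R_0\}$. When $x\sim f^n$, the pair $(x,x')$ is exchangeable. With expectations under this law, \eqref{eq:drift} and Cauchy--Schwarz give
\[
\tfrac12\E\big[\sqrt{qq'}(H-H')^2\big]=\E\big[\sqrt{qq'}H^2\big]-\E\big[\sqrt qH\sqrt{q'}H'\big]\ge2\|H\|^2-\|H\|^2.
\]
Making the $j$ replacements one at a time bounds the left side by $C\cE_0(H)$. Thus
\begin{equation}\label{eq:hardy}
\|H\|^2\le C\cE_0(H).
\end{equation}

For $\kappa\le1$ and $R\ge R_0+1/\kappa$, set
\[
\vartheta(\xi)=\min\Big\{1,\frac{(e^{\kappa|\xi|}-e^{\kappa R_0})_+}{e^{\kappa R}-e^{\kappa R_0}}\Big\},\qquad F_2=\vartheta F,\qquad F_1=F-F_2.
\]
One replacement changes $\vartheta$ by at most $C\kappa(\vartheta+e^{-\kappa R})$, with $C$ independent of $\kappa$ and $R$. Therefore
\[
\cE_0(F_2)^{1/2}\le\cE_0(F)^{1/2}+C\kappa\big(\|F_2\|+e^{-\kappa R}\|F\|\big).
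\]
For small $\kappa$, inequality \eqref{eq:hardy} lets us absorb the term $C\kappa\|F_2\|$ into the left side. This bounds $\cE_0(F_2)$, and hence both $\|F_2\|^2$ and $\cE_0(F_1)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound on the gap.} Fix $0<\gamma'<\gamma(K)$, and take $\alpha,m_1$ from Lemma~\ref{lem:one}. Let $R$ be a large constant, and put $m_0=\lceil8R/\alpha\rceil\ge m_1$. Constants may depend on $\gamma'$ but not on $R$. Take $n>m_0$ so large that $|s_n/n-\bar t|\le\alpha/8$ and Lemma~\ref{lem:cut} applies. Let $F$ be symmetric, with mean zero and variance $V$.

Reveal the records from the last to the first. Put $\cF_m=\sigma(X_{m+1},\dots,X_n)$ and $S_m=s_n-\sum_{i>m}t(X_i)$. Given $\cF_m$, the first $m$ records have law $\pi_{m,S_m}$, and $F$ is symmetric in them. Stop at
\[
\tau=\max\big(\{m_0\}\cup\{m_0<m\le n:|S_m/m-\bar t|>\alpha\}\big).
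\]
Orthogonality of martingale increments gives
\begin{equation}\label{eq:mart}
V=\sum_{m=m_0+1}^n\E\Big[\mathbf 1_{\{\tau<m\}}\Var\big(\E[F\mid\cF_{m-1}]\mid\cF_m\big)\Big]+\E\Var(F\mid\cF_\tau).
\end{equation}
On $\{\tau<m\}$, Lemma~\ref{lem:one} applies to $\pi_{m,S_m}$. The conditional Dirichlet form has mean $\cE_K(F)$, since both update the first $b$ records in the same way. The conditional variance has mean at most $V$. So the sum in \eqref{eq:mart} is at most
\[
\frac n{\gamma'}\cE_K(F)+\frac C{m_0}V.
\]

For the last term of \eqref{eq:mart}, split $F=F_1+F_2$ by Lemma~\ref{lem:cut}. Lemma~\ref{lem:crude} gives
\[
\E\Var(F_1\mid\cF_\tau)\le\E\big[e^{C\tau^{2/3}}J\big],\qquad J=\{F_1(X)-F_1(Y,X_2,\dots,X_n)\}^2.
\]
The variable $J$ is determined by $Y$, $X_1$ and the multiset $\{X_2,\dots,X_n\}$. It vanishes unless $|\xi|\le2R$. Condition on these quantities, with $|\xi|\le2R$. Then $X_2,\dots,X_n$ are in uniformly random order, and $S_m-m\bar t$ has conditional mean
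\[
\frac{n-m}{n-1}\{\xi+t(X_1)-\bar t\}+\frac{m-1}{n-1}(s_n-n\bar t).
\]
For $m\ge m_0$, its norm is at most $3R+\alpha m/8\le\alpha m/2$. By Hoeffding's inequality, $\{\tau=m\}$ has conditional probability at most $Ce^{-cm}$ for $m>m_0$. Hence $\E[e^{C\tau^{2/3}}J]\le e^{CR^{2/3}}\cE_0(F_1)$.

We also have $\E\Var(F_2\mid\cF_\tau)\le\|F_2\|^2$. Combining these bounds with Lemma~\ref{lem:cut},
\[
V\le\Big(\frac n{\gamma'}+e^{CR^{2/3}}\Big)\cE_K(F)+\Big(\frac CR+e^{CR^{2/3}-\kappa R}\Big)V.
\]
Let $n\to\infty$, then $R\to\infty$, and then $\gamma'\uparrow\gamma(K)$. This gives $\liminf_n n\Gap(P_K)\ge\gamma(K)$.

\textbf{Upper bound on the gap.} Since $t$ is bounded, bounded functions are dense in $\cH$. So \eqref{eq:gamma} may be restricted to bounded $h$ and $\chi$. For such a pair, put
\begin{equation}\label{eq:test}
F=\sum_{i=1}^nh(x_i)+\chi(\xi).
\end{equation}
The tilt $\lambda$ associated with $s_n$ tends to zero. By Lemma~\ref{lem:llt}, the law of $(X_1,\dots,X_b,\xi)$ converges to $\Pi_b$ in total variation. The increment of $F$ is bounded and involves only the updated records and the residual. Hence
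\[
\cE_K(F)\to\cD_K\Big(\sum_{i\le b}h(x_i)+\chi(\xi)\Big).
\]

It remains to show that $\liminf n^{-1}\Var F\ge1$. Fix $\beta<1/3$, let $r=\lfloor(1-\beta)n\rfloor$, and write $T_r=n^{-1/2}\sum_{i\le r}\{h(X_i)-\int h\,df_\lambda\}$. Under $\Pi_r^\lambda$, the variables $T_r$ and $n^{-1/2}(\zeta_r-rs_n/n)$ converge jointly to Gaussian variables. These are independent because $h\in\cH$. By \eqref{eq:rho}, passing to $\pi_{n,s_n}$ asymptotically reweights only the second, by a bounded continuous function. So $T_r$ converges in law to $N(0,1-\beta)$ under $\pi_{n,s_n}$, and $\liminf\Var T_r\ge1-\beta$.

By exchangeability, $T_n-T_r$ has the law of $T_{n-r}$. Its second moment is at most $C\beta+o(1)$, because $\varrho_{n-r}\le C$ with $C$ independent of $\beta$. Letting $\beta\to0$ gives $\liminf\Var T_n\ge1$. As $\chi$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soma}]
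Work first under the product law. Put $\xi^-=\xi-\sum_lt(Y_l)$ and
\[
w=\chi(\xi)-\sum_lh(Y_l)-\psi(\xi^-),
\]
where $\psi$ is chosen so that $\E[w\mid\xi^-]=0$. Since $\cH=-\cH$, we have $\gamma_{k,\infty}=\inf_{h,\chi}\E w^2$.

Let $\mathcal P$ be the $\sigma$-field generated by the unordered pool and $\xi^-$. The function $g=\sum_{i\le b}h(X_i)+\chi(\xi)$ differs from $w$ by a $\mathcal P$-measurable function. Its Dirichlet form under the pool update is therefore
\[
\E\Var(g\mid\mathcal P)=\E w^2-\E\big(\E[w\mid\mathcal P]\big)^2.
\]
Label the pool $Z_1,\dots,Z_{b+k}$, and regard $w$ as a function of the offers and $\xi^-$. For a $k$-subset $I$, put $\phi_I=\phi(\xi^-+\sum_{i\in I}t(Z_i))$. Writing $\operatorname{av}$ for the average over $I$, we have
\[
\E[w\mid\mathcal P]=\frac{\operatorname{av}\{w(Z_I,\xi^-)\phi_I\}}{\operatorname{av}\phi_I}.
\]
For fixed $\xi^-$, the numerator is a centered $U$-statistic of order $k$ under $f^{b+k}$. Its variance is at most $k/(b+k)$ times the second moment of its kernel \citep{hoeffding1948}. The pair $(Z,\xi^-)$ has density $\operatorname{av}\phi_I$, and every $\phi_I$ is comparable to $\phi(\xi^-)$ with constants independent of $b$. Integration gives $\E(\E[w\mid\mathcal P])^2\le(C/b)\,\E w^2$. Thus
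\[
(1-C/b)\,\gamma_{k,\infty}\le\gamma_{k,b}\le\gamma_{k,\infty}.
\]
Monotonicity in \eqref{eq:pool} and Theorem~\ref{thm:main} now show that $\gamma_{k,b}\uparrow\gamma_{k,\infty}$, and that $\liminf n\Gap(P_{k,n})\ge\gamma_{k,\infty}$.

Conversely, take bounded $h,\chi$, the function $F$ in \eqref{eq:test}, and the bounded $\psi$ above. Under $\pi_{n,s_n}$, the difference $F-w$ is a function of the full pool. Hence $\cE_{k,n}(F)$ is at most the second moment of $w$. By Lemma~\ref{lem:llt}, this converges to its value under the product law. Since $\liminf n^{-1}\Var F\ge1$, we obtain \eqref{eq:ginf}.

Proposition~\ref{prop:finite}(a) transfers the case $k=1$ to SOMA. Substituting $-\xi$ for $\xi$ turns \eqref{eq:ginf} with $k=1$ into the formula for $\gamma_\gibbs$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:budget}}

In parts (a) and (b), $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$ and $\xi\sim\phi_\delta$. Constants do not depend on $\delta$ or $b$. By Theorem~\ref{thm:soma}, it suffices to consider finite $b$. The exponential tails of $\phi$ give, for fixed $v$,
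\begin{equation}\label{eq:overlap}
\E\min\{1,\phi_\delta(\xi+v)/\phi_\delta(\xi)\}=\int\min\{\phi(z),\phi(z+v/\delta)\}\,dz\le Ce^{-c|v|/\delta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(a)]
\textbf{Upper bounds.} Choose a Lipschitz unit vector $h\in\cH$, and take $\chi=0$. By \eqref{eq:overlap} and the bi-Lipschitz property of $t$, the form of RAN is at most
\[
C\,\E\big[|X-Y|^2e^{-c|X-Y|/\delta}\big]\le C\delta^{p+2}.
\]
In $P_{1,b}$, each of the $b$ swaps has probability at most $\min\{1,w_i/w_0\}$, so $\gamma_{1,b}\le Cb\delta^{p+2}$. Also $h=\tilde h\circ t$ for some Lipschitz $\tilde h$ on $\R^d$. Therefore
\[
\gamma_{1,b}\le\gamma_{1,\infty}\le\E\{\tilde h(t(Y))-\tilde h(t(Y)-\xi)\}^2\le C\delta^2.
\]

\textbf{Lower bounds.} Let $M=\{|X-Y|\le\delta\}$, which has probability of order $\delta^p$, and let $v=t(X)-t(Y)$. We first show that, given $M$, the vector $v/\delta$ is spread with parameters independent of small $\delta$.

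The image of $t$ lies in no hyperplane, so there are interior points $x_1,\dots,x_d$ at which the ranges of the derivative of $t$ together span $\R^d$. For $x_i'$ in small fixed neighbourhoods of $x_i$, consider
\[
(y_1,\dots,y_d)\mapsto\delta^{-1}\sum_i\{t(x_i')-t(x_i'+\delta y_i)\},\qquad|y_i|\le1.
\]
This map vanishes at the origin and is uniformly $C^1$-close to a fixed linear surjection. By the inverse function theorem, the image of Lebesgue measure dominates $c\,dz$ on a fixed ball about the origin. Integrating over the $x_i'$ and convolving a fixed number of times proves the claim.

Next, for $u\in L^2(f)$, cut the segment between two points of $\X$ into $N=\lceil\operatorname{diam}(\X)/\delta\rceil$ equal pieces. The map from its endpoints to those of a given piece has Jacobian $N^{-p}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:nonlocal}
\Var_fu\le C\delta^{-p-2}\,\E[\{u(X)-u(Y)\}^2;M].
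\end{equation}

Now take any unit vector $h\in\cH$ and any $\chi$. Put $\Delta=h(X)-h(Y)-\nabla_v\chi(\xi)$ and $M'=M\cap\{\xi\in\delta Q_L\}$. Apply Lemma~\ref{lem:res}(b) conditionally on $M$, after rescaling by $\delta$, and then apply \eqref{eq:nonlocal}. This gives
\[
\E[\Delta^2;M']\ge c\delta^{p+2}\min_a\Var_f(h-a\cdot t)=c\delta^{p+2}.
\]
On $M'$, both the current and the proposed weight have order $\delta^{-d}$. So RAN accepts with probability at least $c$, and $\gamma_\ran\ge c\delta^{p+2}$.

For $P_{1,b}$, take $X=X_1$ and condition on $(X_1,Y,\xi)$. Any ball of radius $\rho$ contains $t(X_i)$ with probability at most $C\rho^p$. Hence each weight $w_i$ with $i\ge2$ has conditional mean at most $C\delta^{p-d}$. By Jensen's inequality, on $M'$ the swap of $X_1$ has conditional probability at least $c/(1+b\delta^p)$. Summing over the $b$ records gives
\[
\gamma_{1,b}\ge\frac{cb\delta^{p+2}}{1+b\delta^p}\ge c\delta^2\min\{1,b\delta^p\}.\qedhere
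\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(b)]
There are at most $2b^2$ possible moves, and each changes the residual by a vector with bounded density. By \eqref{eq:overlap}, the chain moves with probability at most $Cb^2\delta^d$. A bounded $h$ and $\chi=0$ give the upper bound.

For the lower bound, translate $\X$ so that the origin is an interior point. Put $Z=Y_1+Y_2$. Consider the move that replaces $X_1,X_2$ by $Y_1,Y_2$, on the event
\[
M=\{|X_1+X_2-Z|\le\delta,\ |\xi|\le\delta,\ Z\in\tfrac32\X\}.
\]
Its weight is at least $c\delta^{-d}$. Given $(X_1,X_2,Y_1,Y_2,\xi)$, six of the weights are determined, and each is at most $C\delta^{-d}$. Every other weight involves a further record, so its conditional mean is at most $C$. By Jensen's inequality, the move has conditional probability at least $c/(1+b^2\delta^d)$ on $M$.

Given $(X_1,X_2,\xi,Z)$, the increment of $\sum_ih(x_i)+\chi(\xi)$ is $h(Y_1)+h(Y_2)$ plus a constant. The density of $X_1+X_2$ is bounded below on a neighbourhood of $\frac32\X$. Summing over the $\binom b2$ pairs of records, we get
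\[
\gamma_{2,b}\ge\frac{cb^2\delta^d}{1+b^2\delta^d}\inf_h\mathcal Q(h),\qquad\mathcal Q(h)=\E\big[\Var(h(Y_1)+h(Y_2)\mid Z);\,Z\in\tfrac32\X\big].
\]

The form $\mathcal Q$ does not depend on $\delta$. Expanding it gives $2\E[h(Y_1)^2\,\mathbb P(Z\in\frac32\X\mid Y_1)]$ plus quadratic forms with bounded integral kernels. The multiplier is at least $2f(\frac12\X)>0$, and the remaining operators are compact. So the infimum over unit vectors of $\cH$ is positive unless $\mathcal Q(h)=0$ for some nonzero $h\in\cH$.

In that case $h(x)+h(y)=\psi(x+y)$ for some $\psi$ and almost all $(x,y)\in\X\times\frac12\X$. Applying $\partial_{x_l}-\partial_{y_l}$ in the sense of distributions shows that every $\partial_lh$ is constant. Thus $h$ is affine, and $h\in\cH$ forces $h=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(c)]
Conditioning on $\xi$ as well in \eqref{eq:ginf} can only lower the expected conditional variance. Hence
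\[
\gamma_{k,\infty}\ge\inf_{h,\psi}\E\Big\{\sum_lh(Y_l)-\psi\Big(\sum_lt(Y_l)\Big)\Big\}^2,
\]
and the right side does not involve $\phi$. Fix a unit vector $h\in\cH$ and a square-integrable $\psi$, and let $D^2$ be this expectation.

Replace $Y_1$ by an independent $X\sim f$ and subtract. With $A=h(X)-h(Y_1)$, $v=t(X)-t(Y_1)$ and $W=\sum_{l\ge2}t(Y_l)$, we obtain
\[
\E\{A-\nabla_v\psi(W+t(Y_1))\}^2\le4D^2.
\]
Let $B,L$ be the constants of Lemma~\ref{lem:res} for $v$. By Assumption~\ref{as:t}, we can choose $k$ and $z_1\in\G$ so that, for every $y\in\X$, the law of $W+t(y)$ is at least $c\,dz$ on $z_1+Q_{L+B}$. Lemma~\ref{lem:res}(b), applied to $\psi(z_1+\cdot)$, gives
\[
D^2\ge c\min_a\E(A-a\cdot v)^2=2c.
\]
Both $k$ and $c$ depend only on $f$ and $t$.
\end{proof}

\end{document}
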